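# On the Strength of Cut in Calculi for Non-deterministic Many-valued Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaminski's sequent calculus for a finite non-deterministic matrix refutes every unsatisfiable set of clauses. It therefore yields two classical proof systems, the first counting symbols and the second counting lines. We determine which pairs arise in this way, among the systems that can use their own refutations as lemmas in derivations with cuts on CNFs. Such a pair arises if and only if the second system simulates the first, Frege simulates the first, and extended Frege simulates the second. One fixed set of truth values suffices. In particular, it is $\Sigma^0_2$-complete whether the calculus of a given matrix is as strong as Frege on sets of clauses.

## 1. Introduction

In a non-deterministic matrix [3], each entry of a truth table is a non-empty set of truth values. Kaminski [11] turns any finite such matrix into a strongly complete sequent calculus $NMVL_A$. The rules are the same for all matrices, and the axioms list the table entries. One may hope that the lengths of derivations are similarly uniform, as they are for Frege systems by Reckhow's theorem [8], or at least that they can be read off the tables. We show that neither is the case.

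We compare the calculi on refutations of sets of clauses, a task common to all of them. Refutations containing only atoms do not depend on the tables, so what we measure is the strength of cuts on compound formulas. Three simple inequalities constrain this strength. Our main result, Theorem 2.4, says that for *closed* proof systems there is no other constraint. Closed systems include Frege, extended Frege, and the bounded-depth systems that admit cuts on CNFs, with or without counting connectives. The theorem does not address systems that are not closed, or derivations from hypotheses other than clauses.

Proof size in finite-valued logics has been studied for analytic cuts in [7, 9]. Exponential lower bounds and separations with unrestricted cut are known for intuitionistic, modal and substructural logics, see, e.g., [1, 10]. We know of no earlier realization theorem for the calculi of finite matrices.

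The closest construction is that of Caleiro, Filipe and Marcelino [6, Section 3]. They write computations as formulas and let non-determinism detect faulty steps, in order to prove that the existence of theorems is undecidable; cf. also the dag automata of [2]. We borrow this idea. From Krajíček and Pudlák [13] we borrow the view of a proof system as a base calculus with additional axioms.

For undecidability of theorem existence, each faulty computation may be exposed by its own valuation. A lower bound must deal with all the faulty computations in a derivation at once, and with finitely many truth values some of them may escape detection. We overcome this by requiring a separate computation for each atom. Under a random choice of values, the formulas that profit from undetected faults then depend on logarithmically many atoms, apart from a side condition that is a CNF.

Section 2 states the theorem and derives its corollaries. Section 3 constructs the truth tables and the short derivations, and Section 4 proves the matching lower bounds. The three necessary inequalities are proved in the appendix.

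## 2. Measuring refutations

A *matrix* $M$ consists of a finite set $V$ of truth values and finitely many connectives with tables $\ast:V^\ell\to\mathcal P(V)\setminus\{\emptyset\}$. Two distinct values are named $\top$ and $\bot$. A labelled formula $(\varphi,y)$ asserts that $\varphi$ has the value $y\in V$. The two sides of a sequent are finite sets of labelled formulas, and a comma denotes union.

The calculus $NMVL_A$ has the axioms $(\varphi,y)\to(\varphi,y)$ and the *table axioms*
$$(\varphi_1,y_1),\dots,(\varphi_\ell,y_\ell)\to\{\ast(\varphi_1,\dots,\varphi_\ell)\}\times\ast(y_1,\dots,y_\ell).$$
Its rules are weakening, cut, and the following L-shift, R-shift and resolution, where $y\ne y'$:
$$\frac{\Gamma,(\varphi,y)\to\Delta}{\Gamma\to\Delta,\{\varphi\}\times(V\setminus\{y\})}\qquad
\frac{\Gamma\to\Delta,(\varphi,y)}{\Gamma,(\varphi,y')\to\Delta}\qquad
\frac{\Gamma\to\Delta,(\varphi,y)\quad\ \Gamma\to\Delta',(\varphi,y')}{\Gamma\to\Delta,\Delta'}$$
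A sequent is derivable from a set of sequents if and only if every valuation satisfying the set satisfies the sequent [11, Section 2]. Derivations are sequences, so lines may be reused.

A clause is a finite set of literals, a CNF is a finite set of clauses, and $|F|$ is the length of the binary code of a CNF $F$. An *$M$-refutation* of $F$ is a derivation of the empty sequent from the hypotheses
$$\{(p,\top):\neg p\in C\}\to\{(p,\top):p\in C\},\qquad C\in F. \tag{1}$$
For unsatisfiable $F$, let $\mathrm{size}_M(F)$ and $\mathrm{len}_M(F)$ be the least number of symbols and the least number of lines of an $M$-refutation.

A *proof system* $P$ is a polynomial-time relation "$w$ refutes $F$" under which exactly the unsatisfiable CNFs have refutations. We write $P(F)$ for the least length of such a $w$. For functions $\mu,\nu$ on unsatisfiable CNFs, $\mu$ *simulates* $\nu$, written $\mu\lesssim\nu$, if $\mu(F)\le\mathrm{poly}(\nu(F)+|F|)$. Mutual simulation is written $\mu\approx\nu$.

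Let $B$ be the two-valued matrix of the Sheffer stroke. By the standard equivalences between sequent calculi, Frege systems and extended Frege systems [8], [12, Chapter 4], we may put
$$\mathrm{Frege}=\mathrm{size}_B,\qquad \mathrm{EF}=\mathrm{len}_B.$$

Next, let $K$ be the following classical calculus of sequents of CNFs. A literal is identified with its unit clause, and a clause $C$ with the CNF $\{C\}$. There is a special atom $0$, standing for falsity, which does not occur in the CNFs to be refuted. The rules are weakening and cut. For atoms $p$, clauses $C=\{l_1,\dots,l_k\}$ and CNFs $G=\{C_1,\dots,C_r\}$, the axioms are
$$G\to G,\qquad 0\to\ ,\qquad \to p,\neg p,\qquad p,\neg p\to\ ,$$
$$l_i\to C,\qquad C\to l_1,\dots,l_k,\qquad G\to C_i,\qquad C_1,\dots,C_r\to G.$$
We write $G\wedge G'$ for the union of two CNFs, $C\vee C'$ for the union of two clauses, and $\neg C$ for the CNF of unit clauses complementary to the literals of $C$. The empty CNF is called *true* and the empty clause *false*.

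**Lemma 2.1.** *Let the CNFs of a sequent be built from $r$ "basic" CNFs and from true, false and $0$ by these three operations. Suppose that the sequent holds under every assignment of Boolean values to the basic CNFs. Then it has a $K$-derivation of size $2^r\mathrm{poly}(s)$, where $s$ is the total size of the CNFs occurring in the construction.*

*Proof.* Cuts on clauses and literals give polynomial-size derivations of the sequents defining the operations: $G\wedge G'\to G$ and $G,G'\to G\wedge G'$; $C\to C\vee C'$ and $C\vee C'\to C,C'$; $\to C,\neg C$ and $C,\neg C\to$. For each assignment, put the true basic CNFs in the antecedent and the false ones in the succedent, and evaluate the other CNFs using these sequents. Then remove the basic CNFs by a tree of cuts. ∎

An *instance* of a CNF results from substituting atoms, possibly $0$ and not necessarily distinct, for its atoms. Let $G_1,\dots,G_t$ be unsatisfiable CNFs. A *$K$-refutation of $F$ with lemmas $G_1,\dots,G_t$* derives the empty sequent from the sequents $\to C$, for $C\in F$, and $G'\to$, for instances $G'$ of the lemmas.

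**Definition 2.2.** A proof system $P$ is *closed* if there is a polynomial $\pi$ such that
$$P(F)\le\pi\Big(|F|+s+\sum_i\big(|G_i|+P(G_i)\big)\Big)$$
whenever $F$ has a $K$-refutation of size $s$ with lemmas $G_1,\dots,G_t$.

Taking $t=0$ and using Lemma 2.1, we see that a closed $P$ satisfies
$$P\lesssim K\qquad\text{and}\qquad P(F)\le2^{O(|F|)}. \tag{2}$$

**Remark 2.3.** Frege, EF and the bounded-depth sequent calculi that admit CNFs as formulas are closed. Indeed, a refutation of $G$ becomes a derivation of $G'\to$ when we perform the substitution and add $G'$ to every antecedent.

More examples come from any polynomial-time relation $S(G,w)$ that holds only for unsatisfiable $G$. Let $K[S]$ be the system of $K$-refutations in which each lemma $G$ is listed with its substitutions and with a $w$ satisfying $S(G,w)$. The same argument shows that $K[S]$ is closed. In particular, so is $K$.

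**Theorem 2.4.** *Let $P$ and $Q$ be closed proof systems. There is a matrix $M$ with*
$$\mathrm{size}_M\approx P\qquad\text{and}\qquad\mathrm{len}_M\approx Q$$
*if and only if $\mathrm{EF}\lesssim Q\lesssim P$ and $\mathrm{Frege}\lesssim P$. In that case $M$ can be computed from polynomial-time verifiers for $P$ and $Q$. Its set of truth values, and all its connectives but one, are independent of $P$ and $Q$.*

Taking $Q=P$, or $P=K$, gives the following.

**Corollary 2.5.** *A closed system is equivalent to some $\mathrm{size}_M$ if and only if Frege simulates it. It is equivalent to some $\mathrm{len}_M$ if and only if EF simulates it.*

The pigeonhole CNFs $\mathrm{PHP}_k$ have polynomial-size Frege refutations [5]. In every bounded-depth Frege system, and hence in $K$, they require size $2^{k^{\Omega(1)}}$ [14, 15]. Taking $P=K$ and $Q=\mathrm{EF}$, we obtain an unconditional gap between symbols and lines.

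**Corollary 2.6.** *There is a matrix $M$ with $\mathrm{len}_M\approx\mathrm{EF}$ in which $\mathrm{PHP}_k$ has refutations with polynomially many lines, while every refutation of it has $2^{k^{\Omega(1)}}$ symbols.*

**Corollary 2.7.** *There are infinitely many matrices, on a common set of truth values, whose functions $\mathrm{size}_M$ are pairwise incomparable under simulation.*

*Proof.* For a prime $p$, let $S_p$ accept the standard CNFs asserting that a set of cardinality not divisible by $p$ is partitioned into $p$-element blocks. These have polynomial-size Frege refutations, by the counting formulas of [5]. So Corollary 2.5 applies to $K[S_p]$. For a prime $p'\ne p$, the corresponding CNFs for $p'$ have no polynomial-size bounded-depth Frege refutations from instances of the principle for $p$ [4]. Hence $K[S_p]$ does not simulate $K[S_{p'}]$. ∎

**Corollary 2.8.** *Both properties $\mathrm{size}_M\approx\mathrm{Frege}$ and $\mathrm{size}_M\approx\mathrm{len}_M$ of a matrix $M$ are $\Sigma^0_2$-complete, even for a suitable fixed set of truth values.*

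*Proof.* By Proposition A.1, the properties amount to $\mathrm{size}_M\lesssim\mathrm{Frege}$ and $\mathrm{size}_M\lesssim\mathrm{len}_M$. Each says that, for some polynomial, every refutation of one kind has a counterpart whose size is bounded by that polynomial. The existence of a counterpart of a given size is decidable, so both properties are $\Sigma^0_2$.

For hardness, we reduce the $\Sigma^0_2$-complete problem of whether a given recursively enumerable set $W$ is finite. Call $t$ an *event* if a new element enters $W$ at step $t$. Let $S(G,w)$ hold if $w$ is a Frege refutation of $G$ and no event $t$ satisfies $t\le|G|\le2^{2^t}$. Since Frege is closed, it simulates $P=K[S]$. Compute the matrix of Theorem 2.4 for this $P$ and $Q=\mathrm{Frege}$.

If $W$ is finite, every sufficiently long unsatisfiable CNF may serve as its own lemma. So $P\approx\mathrm{Frege}$, and both properties hold.

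If $W$ is infinite, let $t$ be an event and $k=2^t$. In a $P$-refutation of $\mathrm{PHP}_k$ of size $s\le2^k$, every lemma $G$ has $|G|<t$, so $K(G)\le k^{O(1)}$. As $K$ is closed, $K(\mathrm{PHP}_k)\le\mathrm{poly}(s+k)$. Thus $P(\mathrm{PHP}_k)\ge2^{k^{\Omega(1)}}$ for infinitely many $k$, and both properties fail. ∎

For the proof of Theorem 2.4 we need two facts about an arbitrary matrix. From now on, constants and polynomials may depend on the matrix.

**Lemma 2.9.** *An $M$-refutation of $F$ with $\lambda$ lines can be changed, without increasing its size or its number of lines, so that its set $\Phi$ of formulas is closed under subformulas. Moreover, $|\Phi|=O(\lambda+|F|)$.*

*Proof.* A formula first appears in an axiom, in a hypothesis, or by a weakening. This gives the bound.

For $\varphi\in\Phi$ define $\varphi^\circ$ as follows. Atoms are unchanged. If $\varphi=\ast(\varphi_1,\dots,\varphi_\ell)$ and all $\varphi_j$ are in $\Phi$, then $\varphi^\circ=\ast(\varphi_1^\circ,\dots,\varphi_\ell^\circ)$. Otherwise $\varphi^\circ$ is a fixed atom. This map preserves the hypotheses, the inferences and the axioms used, and its image is closed under subformulas. ∎

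**Lemma 2.10.** *Fix $c$, and let $\Sigma_1,\dots,\Sigma_r,\Sigma$ be sequents over a set $\Psi$ of at most $c$ formulas. Suppose that every function $\Psi\to V$ satisfying all $\Sigma_i$ satisfies $\Sigma$. Then $\Sigma$ is derivable from the $\Sigma_i$ in $O(1)$ lines that contain only formulas of $\Psi$.*

*Proof.* Apply strong completeness to the language with $c$ atoms and no connectives, and substitute the formulas for the atoms. There are only finitely many cases. ∎

Any condition on the values of boundedly many formulas is expressed by sequents $(\varphi_1,y_1),\dots,(\varphi_c,y_c)\to$, one for each forbidden tuple. We say that a condition follows *locally* if Lemma 2.10 derives it from table axioms and conditions already derived.

## 3. Translating proof systems to truth tables

The matrix will contain a copy of the Sheffer stroke that works on two new values $g_0,g_1$. To convert an atom to these values, a derivation must exhibit a computation that verifies a refutation of some CNF, and must show that this CNF is true. The latter is possible when the CNF is the set of hypotheses itself.

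### 3.1 Computations as formulas

Fix a finite alphabet $A$. *Records* are the formulas $\beta(x)$ and $a(r,r',x)$, where $a\in A$, the *children* $r,r'$ are records, and the *datum* $x$ is any formula. The main connective of a record is its *letter*. The *owner* of $\beta(x)$ is $x$, and the owner of $a(r,r',x)$ is that of $r$. Put $\hat x=x$ if $x$ is an atom, and $\hat x=0$ otherwise.

A *machine* has finitely many states, including an initial state $q_0$ and an accepting state $q_f$, and registers $R_0,\dots,R_m$ holding records. It writes an *output* CNF through an *open clause*. Each of its finitely many instructions has a source state, a target state and a letter $a\in A$, and is executed with an *operand* $t=a(r,r',x)$. There are two kinds of instructions.

- $\mathrm{build}(i,j,k)$ *demands* $r=R_j$ and $r'=R_k$, and puts $t$ into $R_i$.
- $\mathrm{read}(i,j,e)$ *demands* $t=R_i$, and puts $r$ into $R_j$. Here $e\in\{\mathrm{none},+,-,\mathrm{close}\}$. If $e$ is $+$ or $-$, the instruction adds $\hat x$ or $\neg\hat x$, respectively, to the open clause. If $e=\mathrm{close}$, it moves the open clause to the output and opens an empty one.

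Given a *program* $a_1\cdots a_d\in A^+$, *runs* are the following formulas.

- $\mathrm{start}(t_0,\dots,t_d)$, where $t_0=\beta(o)$ and, for $j\ge1$, $t_j$ is a record with letter $a_j$. For $j=1,\dots,d$ in turn, it demands that the children of $t_j$ be $t_{j-1}$ and $t_0$. Its state is $q_0$, the register $R_1$ holds $t_d$, and the other registers hold $t_0$. Its output and open clause are empty, and its *owner* is $o$.
- $\iota(\rho,t)$, where $\iota$ is an instruction, $\rho$ is a run in the source state of $\iota$, and $t$ is a record with the letter of $\iota$. Its state, registers, output and open clause result from executing $\iota$ with operand $t$, whether or not the demands are met. It inherits the owner and the demands of $\rho$, and adds the demands of this step.

Thus a demand is an equation between two records that are subformulas of the run. A run is *correct* if all its demands hold, and *accepting* if its state is $q_f$.

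**Lemma 3.1.** *An incorrect run with owner $o$ has a demand equating two distinct records, at least one of which has owner $o$.*

*Proof.* Up to the first violated demand, the records $t_j$ already checked and the contents of the registers all have owner $o$. One side of that demand is such a record. ∎

**Lemma 3.2.** *There is a machine for which, from verifiers of any proof systems $P$ and $Q$, one can compute a program with the following properties.*

*(a) The output of a correct accepting run with $T$ steps is an instance of an unsatisfiable CNF $G$ with $|G|\le T$. Moreover, either $P(G)\le T$, or $Q(G)\le T$ and the run has at least $2^{|G|}$ symbols.*

*(b) For every unsatisfiable $F$ and every atom $p$, there is a correct accepting run with owner $p$, atomic data and output $F$ that has $\mathrm{poly}(|F|+Q(F))$ steps. There is also one that has $\mathrm{poly}(|F|+P(F))$ symbols.*

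*Proof.* Regard $a(r,r',x)$ as the stack $r$ with $a$ on top. The register $R_0$ is never changed. In a correct run, $\mathrm{build}(i,i,0)$ pushes a letter with an arbitrary datum, and $\mathrm{read}(i,i,\mathrm{none})$ tests and pops the top letter. Executing $\mathrm{build}(i,j,0)$ and then $\mathrm{read}(i,i,\mathrm{none})$ copies $R_j$ to $R_i$. With a letter reserved as a bottom marker, machines can therefore simulate non-deterministic Turing machines with polynomial overhead.

The program encodes the two verifiers, and the machine proceeds as follows.

1. It guesses a CNF $G$, a word $w$, and one of the two systems. By universal simulation, it checks that $w$ refutes $G$ in that system.
2. If it chose $Q$, it executes $\mathrm{build}(i,i,i)$ on a spare register $|G|$ times. Each execution at least doubles the size of the record.
3. On another register it pushes one cell for each atom of $G$, with arbitrary data.
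4. For each literal of each clause of $G$, it copies that register, pops down to the cell of the literal's atom, and reads the cell with the literal's sign. After each clause it executes a closing read on a dummy cell. Finally, it accepts.

The output is the instance of $G$ determined by the data in stage 3, and (a) follows.

For (b), choose $G=F$ and a shortest $w$. Use the atoms of $F$ as data in stage 3, and $p$ as every other datum. If $P$ is chosen, the second child of every record is $\beta(p)$. A run with $T$ steps then has $O(T^2)$ symbols. ∎

### 3.2 The tables

The set $V$ consists of:

- $\top$, $\bot$, $g_0$ and $g_1$;
- the *record values* $(a,b,h,h',h'')$, with $a\in A\cup\{\beta\}$;
- the *run values* $(q,b,c,h_0,\dots,h_m)$, with $q$ a state.

All other components of these tuples are bits. In a record value, $h$ is the *tag*, $h',h''$ are the *tags of the children*, and $b$ describes the datum. In a run value, $b$ describes the owner, $c$ tells whether the open clause is true, and $\vec h=(h_0,\dots,h_m)$ lists the tags of the registers.

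Let $[y]=1$ if $y=\top$, and $[y]=0$ otherwise. The tables are given below, with braces omitted around singletons. **Every entry not listed is $\{\bot\}$.**

1. $\beta(y)=\{(\beta,[y],h,0,0):h=0,1\}$.
2. $a(z',z'',y)=\{(a,[y],h,h',h''):h=0,1\}$, if $z',z''$ are record values with tags $h',h''$.
3. $\mathrm{start}(z_0,\dots,z_d)=(q_0,b,0,\vec h)$, if $z_0$ is a record value $(\beta,b,\dots)$ and each $z_j$, $j\ge1$, is a record value with letter $a_j$ whose children's tags are the tags of $z_{j-1}$ and $z_0$. Here $h_1$ is the tag of $z_d$, and the other $h_i$ equal the tag of $z_0$.
4. Let the instruction $\iota$ have source $q$, target $q'$ and letter $a$. Let $u=(q,b,c,\vec h)$ and $z=(a,b',h,h',h'')$.
   - If $\iota$ is $\mathrm{build}(i,j,k)$, $h'=h_j$ and $h''=h_k$, then $\iota(u,z)=(q',b,c,\vec h[i:=h])$.
   - If $\iota$ is $\mathrm{read}(i,j,e)$ and $h=h_i$, then $\iota(u,z)=(q',b,c',\vec h[j:=h'])$. For $e=\mathrm{none},+,-$, the bit $c'$ is $c$, $c\vee b'$, $c\vee\neg b'$, respectively. For $e=\mathrm{close}$ we require in addition that $c=1$, and put $c'=0$.
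5. $\mathrm{out}\big((q_f,b,c,\vec h)\big)=g_b$.
6. $\mathrm{nand}(g_b,g_{b'})=g_{1-bb'}$.

This is the matrix $M$. Its only non-determinism is the choice of tags, and only $\mathrm{start}$ depends on $P$ and $Q$.

### 3.3 Short derivations

**Lemma 3.3.** *Let $\rho$ be a correct accepting run with $T$ steps, atomic data, owner $p$ and output $F$. The condition "$\mathrm{out}(\rho)$ has the value $g_{[y]}$, where $y$ is the value of $p$" is derivable from the hypotheses (1) in $\mathrm{poly}(T+|F|)$ lines, using only subformulas of $\mathrm{out}(\rho)$.*

*Proof.* Every record in $\rho$ is an operand or an argument of $\mathrm{start}$, so there are $O(T)$ of them. By induction, it follows locally that each has a record value. Its table axioms then relate that value to the values of its children and its datum.

Let $\rho_0,\dots,\rho_T=\rho$ be the successive initial runs of $\rho$. We derive the following conditions by induction on $s$.

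- $I_s$: the run $\rho_s$ has a value $(q,[y],c,\vec h)$, where $q$ is its state and $h_i$ is the tag of the value of the record in its register $R_i$.
- $J_{s,l}$, for each literal $l$ of the open clause of $\rho_s$: if $l$ is true, then $c=1$. Here an atom is true when its value is $\top$.

The two sides of each demand are the same formula, so they have the same tag. Hence $I_0$ follows locally, and $I_s$ follows locally from $I_{s-1}$ unless step $s$ closes a clause. For such a step that does not close a clause, $J_{s,l}$ follows locally as well, using $J_{s-1,l}$ if $l$ is not the literal just added.

Suppose that step $s$ closes $C\in F$. Let $\Delta$ consist of the pairs $(\rho_{s-1},u)$ with $u$ a run value in which $c=1$. The conditions $I_{s-1}$ and $J_{s-1,l}$ give $(p',\top)\to\Delta$ for $p'\in C$, and $\to(p',\top),\Delta$ for $\neg p'\in C$. Cutting these against the hypothesis for $C$ gives $\to\Delta$, and then $I_s$ follows locally.

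The assertion follows locally from $I_T$. ∎

**Proposition 3.4.** *If $\mathrm{EF}\lesssim Q$ and $\mathrm{Frege}\lesssim P$, then $\mathrm{len}_M\lesssim Q$ and $\mathrm{size}_M\lesssim P$.*

*Proof.* We may assume that $F$ has an atom, since otherwise it contains the empty clause. Take a $B$-refutation of $F$ as in Lemma 2.9. After a substitution, all its atoms occur in $F$. For each atom $p$, take a run $\rho_p$ from Lemma 3.2(b).

Let $\varphi^*$ result from $\varphi$ by replacing each $p$ with $\mathrm{out}(\rho_p)$ and the Sheffer stroke with $\mathrm{nand}$. By Lemma 3.3 and induction on subformulas, we derive
$$\to(\varphi^*,g_0),(\varphi^*,g_1) \tag{3}$$
for every formula $\varphi$ of the refutation.

Now replace $(\varphi,\top)$ with $(\varphi^*,g_1)$ and $(\varphi,\bot)$ with $(\varphi^*,g_0)$. This preserves the axioms and all the rules except L-shift, which becomes a cut with (3). The translated hypotheses follow from (1) by cuts with $(p,\top)\to(p^*,g_1)$ and $(p^*,g_1)\to(p,\top)$, which Lemma 3.3 provides. All these cuts need only polynomially many weakenings.

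The two choices of runs in Lemma 3.2(b) give, respectively,
$$\mathrm{len}_M(F)\le\mathrm{poly}\big(|F|+Q(F)+\mathrm{EF}(F)\big),\qquad
\mathrm{size}_M(F)\le\mathrm{poly}\big(|F|+P(F)+\mathrm{Frege}(F)\big).\qquad∎$$

## 4. Replacing cut formulas with CNFs

We now show that incorrect runs give no advantage over the calculus $K$.

**Proposition 4.1.** *If $F$ has an $M$-refutation with $\lambda$ lines and $s$ symbols, then it has a $K$-refutation of size $\mathrm{poly}(\lambda+|F|)$ with at most $N$ lemmas, where $N=O(\lambda+|F|)$. Each lemma $G$ has $|G|\le N$ and satisfies either $P(G)\le N$, or both $Q(G)\le N$ and $2^{|G|}\le s$.*

Fix such an $M$-refutation. By Lemma 2.9, we may assume that its set $\Phi$ of formulas is closed under subformulas. Let $N=|\Phi|$.

A *circuit* is a formula built by $\mathrm{nand}$ from *leaves* $\mathrm{out}(\rho)$, where each $\rho$ is an **incorrect** accepting run. Let $O(\varphi)$ be the set of atoms that own the runs at the leaves of a circuit $\varphi$. Reading a leaf with owner $o$ as $\hat o$, the circuit computes a Boolean function $f_\varphi$ of the atoms in $O(\varphi)$.

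Let $\tau$ assign a bit to each record in $\Phi$. A run in $\Phi$ is *live* if the two sides of each of its demands receive the same bit. A circuit in $\Phi$ is *live* if the runs at all its leaves are live.

**Lemma 4.2.** *There is a $\tau$ such that $|O(\varphi)|\le2\log_2N$ for every live circuit $\varphi\in\Phi$.*

*Proof.* Choose the bits independently and uniformly, and fix a circuit $\varphi\in\Phi$. For each $o\in O(\varphi)$, choose a leaf with owner $o$ and a demand of its run as in Lemma 3.1.

These demands are the edges of a graph whose vertices are the records they mention. The graph has no loops and no isolated vertices. A record has only one owner, so the number $v$ of vertices is at least $|O(\varphi)|$. The number $\kappa$ of components is at most $v/2$.

If $\varphi$ is live, then $\tau$ is constant on each component. This has probability
$$2^{\kappa-v}\le2^{-|O(\varphi)|/2},$$
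which is less than $1/N$ when $|O(\varphi)|>2\log_2N$. A union bound over $\Phi$ completes the proof. ∎

**Proof of Proposition 4.1.** Fix $\tau$ as in Lemma 4.2. For a clause $C$, write $C^1=C$ and $C^0=\neg C$. To each $\varphi\in\Phi$ we attach a CNF $D_\varphi$, and CNFs $E_{\varphi,y}$ for $y\ne\bot$. In the table, $b$ and $c$ range over $\{0,1\}$. For all values $y$ not listed, $E_{\varphi,y}$ is false.

| $\varphi$ | $D_\varphi$ | $y$ | $E_{\varphi,y}$ |
|---|---|---|---|
| atom $p$ | $p$ | $\top$ | true |
| record $\beta(x)$ | true | $(\beta,b,\tau(\varphi),0,0)$ | $\hat x^{\,b}$ |
| record $a(r,r',x)$ | true | $(a,b,\tau(\varphi),\tau(r),\tau(r'))$ | $\hat x^{\,b}$ |
| live run with state $q$, owner $o$, registers $R_i$ and open clause $C_\varphi$ | its output | $(q,b,c,\tau(R_0),\dots,\tau(R_m))$ | $\hat o^{\,b}\wedge C_\varphi^{\,c}$ |
| live circuit | the conjunction of the outputs of the runs at its leaves | $g_b$ | the canonical CNF over $O(\varphi)$ for $f_\varphi=b$ |
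| any other formula | false | none | |

A run in $\Phi$ has at most $N$ steps. By Lemma 4.2, the canonical CNFs have at most $N^2$ clauses. So all these CNFs have polynomial size.

We translate a sequent as follows. For $y\neq\bot$, replace $(\varphi,y)$ with $D_\varphi\wedge E_{\varphi,y}$ on the same side. Replace $(\varphi,\bot)$ with $D_\varphi$ on the opposite side. We show that the translation of each line follows from the earlier ones by a $K$-derivation of polynomial size, with suitable lemmas.

*Hypotheses and rules.* The translation of (1) follows from $\to C$ by cuts on $C$ and its literals. Identity axioms, weakenings and cuts are preserved. Shifts and resolutions reduce to weakenings and cuts with
$$\to\{\varphi\}\times V\qquad\text{and}\qquad(\varphi,y),(\varphi,y')\to\qquad(y\ne y').$$
The translations of these sequents are derived by Lemma 2.1. As basic CNFs take $D_\varphi$ if $\varphi$ is a live run or a live circuit, $C_\varphi$ if it is a live run, and whichever of the atoms $p$, $\hat x$, $\hat o$ and those of $O(\varphi)$ appear in its row. There are $O(\log N)$ basic CNFs, and every assignment to them gives $\varphi$ exactly one value.

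*Table axioms.* Let $\varphi=\ast(\varphi_1,\dots,\varphi_\ell)\in\Phi$, and take the basic CNFs of all the $\varphi_j$. The CNFs of $\varphi$ are built from these, as the cases below show. So an assignment gives values $y_1,\dots,y_\ell$ to the arguments and a value $y$ to $\varphi$. By Lemma 2.1, it suffices to check that $y\in\ast(y_1,\dots,y_\ell)$.

1. *$\varphi$ is a record.* Its children have record values with the tags given by $\tau$. Its datum $x$ has the value $\top$ exactly when $\hat x$ is true, because no compound formula receives $\top$. The tag $\tau(\varphi)$ is one of the two permitted choices.

2. *$\varphi$ is a live run $\mathrm{start}(t_0,\dots,t_d)$.* All the tag comparisons succeed. Here $D_\varphi$ is true and $C_\varphi$ is false, so $y$ is the prescribed value.

3. *$\varphi$ is a live run $\iota(\rho,t)$.* Then $\rho$ is live. If $\iota$ closes a clause, then $D_\varphi=D_\rho\wedge C_\rho$ and $C_\varphi$ is false. Otherwise $D_\varphi=D_\rho$, and $C_\varphi$ is $C_\rho$, $C_\rho\vee\hat x$ or $C_\rho\vee\neg\hat x$, where $x$ is the datum of $t$. If $D_\rho$ is assigned false, both $\rho$ and $\varphi$ have the value $\bot$. Otherwise the tag comparisons succeed, and these equations reproduce the table of $\iota$. This includes the value $\bot$ when a false clause is closed.

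4. *$\varphi$ is a live circuit.* If $\varphi=\mathrm{out}(\rho)$, then $D_\varphi=D_\rho$ and $f_\varphi=\hat o$. If $\varphi=\mathrm{nand}(\varphi_1,\varphi_2)$, then $D_\varphi=D_{\varphi_1}\wedge D_{\varphi_2}$ and $f_\varphi=1-f_{\varphi_1}f_{\varphi_2}$. Both agree with the tables.

5. *$\varphi$ is any other formula.* Then $y=\bot$. Only records receive record values, only live runs receive run values, and only live circuits receive $g_0$ or $g_1$. These values carry the actual letters and states, and the tags given by $\tau$. Hence, if the entry $\ast(y_1,\dots,y_\ell)$ differs from $\{\bot\}$, then $\varphi$ is a record, a live run, a live circuit, or $\mathrm{out}(\rho)$ for a *correct* accepting run $\rho$. In the present case only the last possibility remains.

In that remaining case, the check succeeds whenever $D_\rho$ is assigned false. So Lemma 2.1 derives the translated axiom with $D_\rho$ added to its succedent. By Lemma 3.2(a), $D_\rho$ is an instance of an unsatisfiable CNF $G$. We take $G$ as a lemma and cut with $D_\rho\to$.

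There are at most $N$ such runs, each with at most $N$ steps and at most $s$ symbols. Thus Lemma 3.2(a) gives the stated bounds on the lemmas. ∎

**Proof of Theorem 2.4.** The "only if" part is Proposition A.1. For the "if" part, take the matrix of Section 3. Proposition 3.4 gives $\mathrm{len}_M\lesssim Q$ and $\mathrm{size}_M\lesssim P$.

Apply Proposition 4.1 to an $M$-refutation with the fewest lines. Since $Q\lesssim P$, every lemma satisfies $Q(G)\le\mathrm{poly}(N)$. As $Q$ is closed, $Q\lesssim\mathrm{len}_M$.

Next, apply it to an $M$-refutation of least size $s$. Every lemma satisfies $P(G)\le N$ or, by (2), $P(G)\le2^{O(|G|)}\le\mathrm{poly}(s)$. As $P$ is closed and $\lambda\le s$, we get $P\lesssim\mathrm{size}_M$. ∎

## Appendix A. Simulation by classical calculi

The argument here is the usual one for changing the language of a Frege system, with the formula balancing of Spira [16]; cf. [8].

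**Proposition A.1.** *Every matrix $M$ satisfies $\mathrm{EF}\lesssim\mathrm{len}_M\lesssim\mathrm{size}_M$ and $\mathrm{Frege}\lesssim\mathrm{size}_M$.*

*Proof.* Clearly $\mathrm{len}_M\le\mathrm{size}_M$. Choose one element of each table entry, obtaining deterministic operations $\ast'$ on $V$.

A *vector* is a tuple $X=(X^y)_{y\in V}$ of $B$-formulas. It *has the value* $y$ if $X^y$ is its only true component. For an atom $p$, let $X_p$ have the components $X_p^\top=p$ and $X_p^\bot=\neg p$, and contradictions elsewhere.

Take an $M$-refutation with $\Phi$ as in Lemma 2.9. Suppose that we have vectors $X_\varphi$ for $\varphi\in\Phi$, with $B$-derivations showing that each has a value and that
$$X_{\ast(\varphi_1,\dots,\varphi_\ell)}=\ast'(X_{\varphi_1},\dots,X_{\varphi_\ell}). \tag{4}$$
Replace each $(\varphi,y)$ with $(X_\varphi^y,\top)$. The hypotheses are unchanged, and the table axioms follow locally from (4). Shifts and resolutions become cuts with the sequents saying that $X_\varphi$ has exactly one true component. We obtain a $B$-refutation with polynomial overhead.

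To bound the number of lines, take (4) as the definition of the vectors, using fixed $B$-formulas for each $\ast'$. The required conditions follow locally. Thus $\mathrm{EF}\lesssim\mathrm{len}_M$.

To bound the size, consider a term $\theta$ with $k$ nodes, built by the operations $\ast'$ from atoms and elements of $V$. We construct vectors for all its nodes. We also derive, in size $k^{O(1)}$, that each vector has a value, that the leaves have their intended values, and that the inner nodes satisfy the equations (4). For bounded $k$, use the direct definition.

For larger $k$, let $\ell$ be the maximal arity. Repeatedly descending to a largest child, we find a node $w$ whose subterm has between $k/(3\ell)$ and $k/2$ nodes. Apply the construction to this subterm, and to each term $\theta_y$ obtained by replacing it with $y\in V$. To a node outside the subterm assign the vector that, when the vector of $w$ has the value $y$, selects the vector of that node in $\theta_y$. The conditions at each node follow locally from those for the smaller terms. The recursion has depth $O(\log k)$ and bounded branching, and each level multiplies the sizes of formulas by a constant. So the total size is polynomial.

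Apply this construction to every compound $\varphi\in\Phi$, and let $X_\varphi$ be the vector of the root. By induction on a subformula, it follows locally that any two nodes carrying that subformula have vectors with the same value. This yields (4) in polynomial size. Thus $\mathrm{Frege}\lesssim\mathrm{size}_M$. ∎
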